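# Public Unlabeled Data Breaks the Exponential Barrier for Non-interactive Locally Private Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of halfspaces under non-interactive local differential privacy (NLDP) when the server holds public unlabeled data. Existing algorithms need either a large margin or a structured marginal distribution. Without these assumptions, $2^{\Omega(d)}$ users are necessary on $\{0,1\}^d$ whenever the users' randomizers are chosen independently of the public data. We show that choosing the randomizers from the public data breaks this barrier. Every halfspace on $\{0,1\}^d$ can be learned to constant error, under every distribution and with no margin assumption, from $2^{O(\sqrt{d\log d})}$ private and public samples. Each user sends one bit, once. The same bound holds for polynomially bounded integer features, and for arbitrary distributions on $\mathbb R^d$ when the target has polynomially bounded integer weights. For integer features, $r$ rounds reduce the bound to $\mathrm{poly}(d,r)\,2^{O(\sqrt{(d\log d)/r})}$. The main tool is a distribution-dependent embedding, built from Metropolis acceptance probabilities, in which no halfspace makes a sign error and most points have a subexponential inverse margin.

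## 1 Introduction

In local differential privacy (LDP), each user randomizes her own record before releasing it, so the server need not be trusted (Warner, 1965; Kasiviswanathan et al., 2011). Each round of communication forces the server to wait for a large population of users. It is therefore important to know what can be learned in the non-interactive model (NLDP), where all users answer at once.

Halfspaces are the basic example of the cost of this restriction. On $\{0,1\}^d$ they can be learned from polynomially many users by an interactive protocol, but one round requires exponentially many. Call a protocol *label-non-adaptive* if all its label-dependent queries are fixed in advance.

**Theorem 1 (Daniely and Feldman, 2019).** *A label-non-adaptive $\epsilon$-LDP algorithm that learns halfspaces over $\{0,1\}^d$ under every distribution, with error below $1/2$ and success probability at least $3/4$, needs $2^{\Omega(d)}/e^{\epsilon}$ examples.*

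Public unlabeled data has been proposed as a remedy. With it, Daniely and Feldman (2019) learn halfspaces of margin $\gamma$ from $\mathrm{poly}(d,1/\gamma)$ samples. Su, Xu and Wang (2022) asked for algorithms in the *standard setting*, where there is no margin, and proposed two for structured marginals.

Two obstacles remain. First, neither approach covers an arbitrary distribution in the standard setting. On the cube the margin can be $2^{-\Theta(d\log d)}$, and to our knowledge no bound of the form $2^{o(d)}$ was known even when the server knows the marginal exactly. Second, all these algorithms fix the users' randomizers without looking at the public data. The proof of Theorem 1 compares a target $f$ with $-f$, and these have the same unlabeled data. It therefore applies to every algorithm of this design, however large its public sample is.

We let the public data determine what the users are asked. Our contributions are the following.

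1. For data in $\{-M,\dots,M\}^d$, we give an NLDP algorithm that learns every halfspace under every distribution. For error $\alpha$, its private and public sample sizes are, up to polynomial factors,
$$\exp\Big(O\big(\sqrt{d\,\log(dM)\,\log(1/\alpha)}\big)\Big)$$
(Theorem 2). On the cube this is $2^{\tilde O(\sqrt d)}$, even for inverse polynomial error.

2. We obtain the same bound for **every distribution on $\mathbb R^d$** when the target's weights lie in $\{-M,\dots,M\}$ (Theorem 3). Thus it suffices that either the data or the target has bounded precision.

3. For data in $\{-M,\dots,M\}^d$, we show that $r$ rounds divide the exponent by $\sqrt r$ (Theorem 4). The bound becomes polynomial at $r=d\log(dM)\log(1/\alpha)$.

These are bounds on samples and communication. The algorithms use exponential computation, and we do not claim that the exponent is optimal. Proofs of the lemmas are in Appendix A.

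## 2 Related Work

| Method | Setting | Private data | Public data | Randomizers use public data? |
|---|---|---|---|---|
| Private histogram | Any distribution on the cube | $2^{O(d)}$ | None | No |
| Daniely and Feldman (2019), lower bound | Any distribution on the cube | $2^{\Omega(d)}$ | Any amount | No |
| Daniely and Feldman (2019) | Margin $\gamma$ | $\mathrm{poly}(d,1/\gamma)$ | $\mathrm{poly}(d,1/\gamma)$ | No |
| Su et al. (2022), as stated there | Structured marginals | $\tilde O(d)$ | $\tilde O(d)$ | No |
| **Theorem 2** | Any distribution on the cube | $2^{O(\sqrt{d\log d})}$ | $2^{O(\sqrt{d\log d})}$ | Yes |
| **Theorem 3** | Any distribution on $\mathbb R^d$, integer weights of size $\mathrm{poly}(d)$ | $2^{O(\sqrt{d\log d})}$ | $2^{O(\sqrt{d\log d})}$ | Yes |

*Table 1: One-round sample complexities for constant privacy, error and confidence parameters.*

The closest work is that of Daniely and Feldman (2019). Their upper and lower bounds are polynomial in the margin complexity of the class, which is $2^{\Omega(d)}$ for halfspaces on the cube (Goldmann et al., 1992; Sherstov, 2008). We reuse their idea of a loss that splits into a label-free part and a part linear in the label. Dagan and Feldman (2020) showed that a margin alone, without unlabeled data, does not suffice. Edmonds et al. (2022) characterized agnostic NLDP learning without public data.

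Recovering a halfspace from fixed statistics goes back to Chow (1961), and De et al. (2014) give strong quantitative bounds for the uniform distribution. For a general distribution, the Forster transform gives an inverse polynomial margin on an inverse polynomial fraction of the mass (Forster, 2002; Diakonikolas et al., 2021). Algorithms based on it then recurse on the remaining points, which requires interaction. Our embedding handles almost all of the mass at once. Related distributional notions of margin complexity were introduced by Kamath et al. (2020).

Square-root exponents also appear in recent running-time bounds for functions of several halfspaces (Alman et al., 2026; Patel and Vempala, 2026). Those algorithms work with labeled examples in the clear and are not one-round protocols.

Our proofs use three classical ideas: the acceptance rule of Metropolis et al. (1953), the entropy increments of a random walk (Kaimanovich and Vershik, 1983), and multiplicative weights for fitting a model distribution, as in Hardt and Rothblum (2010). The new ingredient is the embedding of Section 4 and the analysis of its margin.

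## 3 Preliminaries

**Notations.** We write $\mathcal P$ for a distribution of labeled examples and $\mathcal P_x$ for its marginal. For integers $d\ge2$ and $M\ge1$, let
$$\mathcal G=\{-M,\dots,M\}^d,\qquad \Lambda=d\ln(2dM),\qquad \tilde x=(x,1)\in\mathbb Z^{d+1}\ \text{ for }x\in\mathcal G .$$
Throughout, $\alpha,\beta\in(0,1/2)$, $\epsilon\in(0,1]$ and $\mathrm{sign}(0)=1$. All implied constants are absolute. Shannon entropy $\mathrm{Ent}$ and relative entropy $\mathrm{KL}$ are in nats.

We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6): for distributions $p,p'$ on a countable set,
$$\sum_s\min\{p(s),p'(s)\}\ \ge\ \tfrac12\,e^{-\mathrm{KL}(p\|p')}. \tag{1}$$

### 3.1 PAC Learning Halfspaces

A halfspace is a function $f(x)=\mathrm{sign}(\langle w,x\rangle+w_0)$. We work in the realizable setting, where $y=f^*(x)$ almost surely for an unknown halfspace $f^*$. The error of a hypothesis $h$ is $\mathrm{err}_{\mathcal P}(h)=\Pr[h(x)\ne y]$. No margin is assumed.

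Let $\mathcal H$ be the set of all halfspaces restricted to $\mathcal G$. Data in the unit ball with $b$-bit fixed-point coordinates lies in $\mathcal G$ after rescaling, with $M=2^b$. Sauer's lemma gives $\ln|\mathcal H|=O(d\Lambda)$. The next bound is standard (cf. Muroga et al., 1961).

**Lemma 1.** *Let $W=((d+1)M)^{d+2}$. Every $f\in\mathcal H$ has a vector $v_f\in\mathbb R^{d+1}$ such that $1\le f(x)\langle v_f,\tilde x\rangle\le W$ for all $x\in\mathcal G$.*

We fix one such $v_f$ for each $f$.

### 3.2 Differential Privacy

**Definition 1 (Local randomizer).** A randomized map $\mathcal R$ is *$\epsilon$-LDP* if $\Pr[\mathcal R(z)\in E]\le e^\epsilon\Pr[\mathcal R(z')\in E]$ for all records $z,z'$ and all events $E$.

**Our model.** We use the model of Su et al. (2022), with pure privacy. Each of $n$ users holds an independent example from $\mathcal P$. The server holds $m$ independent public points from $\mathcal P_x$. From these points and its own randomness, it assigns an $\epsilon$-LDP randomizer to each user, and all users reply simultaneously. Both the features and the label of a user are protected.

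**Definition 2 (NLDP learner).** Such a protocol is an *$(\epsilon,\alpha,\beta)$-NLDP learner* for a family of distributions if, for every $\mathcal P$ in the family, its output has error at most $\alpha$ with probability at least $1-\beta$.

In an *$r$-round* protocol the users form $r$ disjoint groups. The randomizers of a group may also depend on the replies of earlier groups.

## 4 NLDP Algorithm via Metropolis Steps

We first describe the kind of embedding that one round can exploit.

**Definition 3 (Sketch).** Let $\mathcal C$ be a finite family of $\pm1$-valued functions on a domain $\mathcal X$. A *sketch* for $\mathcal C$ consists of a distribution $\pi$ on a countable set of states and functions $\phi(s,x),\psi(s,f)\in[-1,1]$, such that the *score*
$$T(f,x)=\mathbb E_{s\sim\pi}\big[\psi(s,f)\,\phi(s,x)\big]$$
satisfies $f(x)T(f,x)\ge0$ for all $f\in\mathcal C$ and $x\in\mathcal X$. Its low-margin sets are
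$$\mathrm{Low}_\gamma(f)=\{x:|T(f,x)|<\gamma\}.$$

The sign condition is required at every point. This matters because our margins will be very small, so even rare sign errors could cancel the signal.

The algorithm has two parts. The server first fits a sketch to the public data. It then uses the sketch in one private round.

**The Metropolis sketch.** Let $\pi$ be any distribution on $\mathbb Z^{d+1}$, and let $R\ge1$ be an integer. Put $L=\ln(1+RW)$ and
$$g(u)=\mathrm{sign}(u)\min\Big\{1,\frac{\ln(1+|u|)}{L}\Big\}.$$
For $s$ in the support of $\pi$, $x\in\mathcal G$ and $f\in\mathcal H$, define
$$\phi(s,x)=\min\Big\{1,\frac{\pi(s-\tilde x)}{\pi(s)}\Big\}-\min\Big\{1,\frac{\pi(s+\tilde x)}{\pi(s)}\Big\},\qquad \psi(s,f)=g(\langle v_f,s\rangle). \tag{2}$$
Thus $\phi$ compares the Metropolis acceptance probabilities of the moves from $s$ to $s-\tilde x$ and to $s+\tilde x$. Lemma 2 shows that (2) is a sketch for every $\pi$.

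Given a distribution $Q$ on $\mathcal G$, let $Q^{*j}$ be the law of $\tilde x_1+\dots+\tilde x_j$ for independent $x_i\sim Q$. For $\theta\in(0,1/2]$, let $\mathcal K_Q$ be the sketch (2) with
$$\pi=\frac1{k+1}\sum_{j=0}^kQ^{*j},\qquad R=k=\Big\lceil\sqrt{\Lambda/\ln(1/\theta)}\,\Big\rceil. \tag{3}$$

This choice balances two costs. The state should not be much farther from the unknown hyperplane than $x$ is. Arranging this for all $k$ summands costs a factor of about $\theta^k$. Adding $\tilde x$ should also not make the state much less likely. The sum has entropy only $O(\Lambda)$, so this costs a factor $e^{-O(\Lambda/k)}$. Lemma 3 makes this precise and supplies the margin parameter $\gamma$ used below.

> **Algorithm 1: Fitting a sketch to public data**
>
> **Input:** sketches $(\mathcal K_Q)_Q$, parameters $\theta,\gamma,\zeta$, and a region $U\subseteq\mathcal G$.
>
> 1. Let $Q$ be uniform on $\mathcal G$.
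> 2. Repeat at most $J=\lceil2\zeta^{-2}\ln|\mathcal G|\rceil$ times:
>    - For each $f\in\mathcal H$, let $B_f=\mathrm{Low}_\gamma(f)$ in the sketch $\mathcal K_Q$. Compute the mean of $\mathbf 1_U(x)(\mathbf 1_{B_f}(x)-\theta)$ on a fresh batch of public points.
>    - If all these means are at most $2\zeta$, leave the loop.
>    - Otherwise choose an $f$ with a larger mean, multiply $Q$ by $e^\zeta$ on $B_f$, and renormalize.
> 3. Return $\mathcal K_Q$.

> **Algorithm 2: The private round**
>
> **Input:** a sketch $(\pi,\phi,\psi)$ for $\mathcal C$, and fresh public points $x'_1,\dots,x'_m$. Let $c_\epsilon=\frac{e^\epsilon-1}{e^\epsilon+1}$.
>
> 1. The server announces the sketch and sends user $i$ an independent state $s_i\sim\pi$.
> 2. User $i$ returns a random bit $z_i\in\{\pm1\}$ with mean $c_\epsilon\,y_i\,\phi(s_i,x_i)$.
> 3. The server returns a minimizer $\hat f\in\mathcal C$ of
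> $$\hat\ell(f)=\frac1m\sum_{j=1}^m|T(f,x'_j)|-\frac1{nc_\epsilon}\sum_{i=1}^n\psi(s_i,f)\,z_i .$$

**Theorem 2.** *Algorithm 1 followed by Algorithm 2 is an $(\epsilon,\alpha,\beta)$-NLDP learner for all halfspaces under all distributions on $\mathcal G$. It outputs a halfspace, and each user sends one bit. It uses $m\le N$ public points and $n\le N/\epsilon^2$ users, where*
$$N=\ln(1/\beta)\cdot\alpha^{-O(1)}\cdot\exp\Big(O\big(\sqrt{\Lambda\ln(1/\alpha)}\big)\Big).$$

**Remark 1.** For constant parameters on the cube, Theorems 1 and 2 give $2^{\Omega(d)}$ users when the randomizers ignore the public data and $2^{O(\sqrt{d\log d})}$ when they use it. Only polynomially many public points are needed to choose the randomizers. The rest estimate the first term of $\hat\ell$. The server's message also has polynomial length, since $Q$ is determined by a list of at most $J$ halfspaces.

### 4.1 Proof of Theorem 2

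We need four lemmas. The first bounds the score by the Metropolis flow near the hyperplane.

**Lemma 2.** *For every $\pi$ and $R$, (2) is a sketch for $\mathcal H$. Moreover, with $t=\langle v_f,\tilde x\rangle$,*
$$|T(f,x)|\ \ge\ \frac1{(R+1)L}\sum_{s:\ |\langle v_f,s\rangle|\le(R-1)|t|}\min\{\pi(s),\pi(s+\tilde x)\}.$$

The second is our main structural result. One embedding, depending only on $Q$, gives every halfspace a margin on almost all of the mass.

**Lemma 3.** *For every $\theta\in(0,1/2]$ there is $\gamma>0$ with*
$$\ln(1/\gamma)=O\Big(\sqrt{\Lambda\ln(1/\theta)}+\ln(1/\theta)\Big)$$
*such that, for every distribution $Q$ on $\mathcal G$, the sketch $\mathcal K_Q$ satisfies $Q(\mathrm{Low}_\gamma(f))\le\theta$ for all $f\in\mathcal H$.*

The server has too few samples to learn $\mathcal P_x$ itself. The third lemma shows that it does not need to.

**Lemma 4.** *Let $\zeta\in(0,1/2)$ and $U\subseteq\mathcal G$. Suppose that each distribution $Q$ on $\mathcal G$ is assigned a sketch with $Q(\mathrm{Low}_\gamma(f))\le\theta$ for all $f\in\mathcal H$. Using $\mathrm{poly}(\Lambda,1/\zeta)\ln(1/\beta)$ public points, Algorithm 1 returns, with probability at least $1-\beta$, a sketch such that*
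$$\mathcal P_x\big(U\cap\mathrm{Low}_\gamma(f)\big)\le\theta\,\mathcal P_x(U)+3\zeta\qquad\text{for all }f\in\mathcal H .$$

The last lemma analyzes the private round.

**Lemma 5.** *The randomizers of Algorithm 2 are $\epsilon$-LDP. Suppose that $f^*\in\mathcal C$ and $\tau\in(0,1)$. With $m=O(\tau^{-2}\ln(|\mathcal C|/\beta))$ and $n=O(\epsilon^{-2}\tau^{-2}\ln(|\mathcal C|/\beta))$, the output satisfies, with probability at least $1-\beta$,*
$$\Pr_{(x,y)\sim\mathcal P}\big[\hat f(x)\ne y,\ x\notin\mathrm{Low}_\gamma(\hat f)\big]\le\tau/\gamma\qquad\text{for all }\gamma>0 .$$

**Proof of Theorem 2.** Take $U=\mathcal G$, $\theta=\alpha/2$ and $\zeta=\alpha/8$. Let $\gamma$ be given by Lemma 3, and put $\tau=\gamma\zeta$. Apply Lemmas 4 and 5, each with failure probability $\beta/2$. The second application is valid because Algorithm 2 uses fresh data. When both succeed,
$$\mathrm{err}_{\mathcal P}(\hat f)\le\mathcal P_x(\mathrm{Low}_\gamma(\hat f))+\tau/\gamma\le\theta+3\zeta+\zeta=\alpha .$$
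The number of public points is $\mathrm{poly}(\Lambda,1/\alpha)\,\gamma^{-2}\ln(1/\beta)$, and the number of users is at most $\epsilon^{-2}$ times a bound of the same form. Since $\mathrm{poly}(\Lambda)\le e^{O(\sqrt\Lambda)}$, Lemma 3 gives the stated value of $N$. Algorithm 1 uses no private data, so the protocol is private and has one round. ∎

## 5 NLDP Algorithm via Duality

The previous section placed no restriction on the target and used bounded precision only for the data. We now reverse these roles. The marginal is an arbitrary distribution on $\mathbb R^d$, and the target is
$$f_w(x)=\mathrm{sign}\langle w,x\rangle\qquad\text{for some }w\in\mathcal G .$$
An integer threshold can be included by appending a coordinate. There is still no margin, since the data may lie arbitrarily close to the hyperplane.

Each $x\in\mathbb R^d$ defines a halfspace $h_x\in\mathcal H$ on the grid of weights, namely $h_x(w)=f_w(x)$. For a distribution $\nu$ on $\mathcal G$, write $\mathcal K_\nu=(\pi,\phi,\psi)$ and define its *transpose* by
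$$\phi'(s,x)=\psi(s,h_x),\qquad\psi'(s,w)=\phi(s,w).$$
Its score is $T'(w,x)=T(h_x,w)$, so it is a sketch for the family $(f_w)_{w\in\mathcal G}$. By Lemma 3,
$$\nu\{w:|T'(w,x)|<\gamma\}\le\theta\qquad\text{for every }x\in\mathbb R^d. \tag{4}$$
A transposed sketch therefore serves most targets. Mixing a few of them serves every target.

> **Algorithm 3: NLDP learning with real-valued data**
>
> 1. Set $\theta=\alpha/4$, take $\gamma$ from Lemma 3, and let $V_1=\mathcal G$.
> 2. For $j=1,2,\dots$, while $V_j$ is nonempty:
>    - Let $T_j$ be the score of the transpose of $\mathcal K_\nu$, where $\nu$ is uniform on $V_j$.
>    - Draw a fresh public batch. Let $V_{j+1}$ consist of those $w\in V_j$ for which more than a $2\theta$ fraction of the batch has $|T_j(w,x)|<\gamma$.
> 3. Let $J$ be the number of sketches constructed. Form their mixture: its state is $(j,s)$, where $j$ is uniform in $\{1,\dots,J\}$ and $s$ is a state of sketch $j$.
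> 4. Run Algorithm 2 with the mixture.

**Theorem 3.** *Algorithm 3 is an $(\epsilon,\alpha,\beta)$-NLDP learner for the targets $(f_w)_{w\in\mathcal G}$ under all distributions on $\mathbb R^d$. It satisfies the sample bounds of Theorem 2, and each user sends one bit.*

**Remark 2.** The exponential barrier is present for this class too. The weights $\pm(z,1)$ with $z\in\{0,1\}^{d-1}$, evaluated at suitable real points, give a class closed under negation whose sign matrix contains the transpose of the sign matrix of halfspaces on the cube. Margin complexity is invariant under transposition. The general lower bound of Daniely and Feldman (2019), which is $\Omega(\mathrm{mc}^{2/3}/e^\epsilon)$ for a negation-closed class of margin complexity $\mathrm{mc}$, is therefore again $2^{\Omega(d)}$.

### 5.1 Proof of Theorem 3

Average (4) over the batch. The fraction of the batch with $|T_j(w,x)|<\gamma$ has mean at most $\theta$ over $w\in V_j$. Markov's inequality gives $|V_{j+1}|\le|V_j|/2$, so $J\le J_0:=1+\log_2|\mathcal G|$.

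Use batches of size $O(\theta^{-2}\ln(J_0|\mathcal G|/\beta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ all the empirical fractions are within $\theta$ of their expectations. Every $w$ is removed at some step $j$, and for that step
$$\mathcal P_x\{x:|T_j(w,x)|<\gamma\}\le3\theta .$$

The mixture has score $\bar T=\frac1J\sum_jT_j$. Every term satisfies $f_w(x)T_j(w,x)\ge0$. Hence the mixture is a sketch, and $|\bar T|\ge|T_j|/J$ for each $j$. It follows that $\mathcal P_x(\mathrm{Low}_{\gamma/J}(w))\le3\theta$ for every $w$.

Apply Lemma 5 with margin $\gamma/J$, accuracy $\tau=\theta\gamma/J_0$ and failure probability $\beta/2$. The error is at most $3\theta+\theta=\alpha$. Since $J_0=O(\Lambda)$, the sample bounds follow as in Theorem 2. Privacy follows from Lemma 5. ∎

## 6 LDP Algorithm with Several Rounds

Algorithm 2 also tells the server where its hypothesis can be trusted, namely outside $\mathrm{Low}_\gamma(\hat f)$. With several rounds, the server can settle part of the distribution in each round and ask for a larger margin on that part.

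**Theorem 4.** *For every $r\ge1$ there is an $r$-round $\epsilon$-LDP protocol that learns every halfspace under every distribution on $\mathcal G$ to error $\alpha$, with probability at least $1-\beta$. Each user sends one bit. It uses $m\le N_r$ public points and $n\le N_r/\epsilon^2$ users, where*
$$N_r=\ln(1/\beta)\cdot\mathrm{poly}(\Lambda,r,1/\alpha)\cdot\exp\Big(O\big(\sqrt{\Lambda\ln(1/\alpha)/r}\big)\Big).$$

The output of this protocol need not be a halfspace.

### 6.1 Proof of Theorem 4

We need a counterpart of Lemma 3 in which only a small fraction of the mass has to receive a margin.

**Lemma 6.** *For every $q\in[\frac1{4\Lambda},\frac14]$ there is $\gamma>0$ with $\ln(1/\gamma)=O(\sqrt{q\Lambda}+\ln\Lambda)$ such that every distribution $Q$ on $\mathcal G$ has a sketch with $Q(\mathrm{Low}_\gamma(f))\le1-q$ for all $f\in\mathcal H$.*

**Proof of Theorem 4.** Put $u=\ln(2/\alpha)/r$.

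- If $u>1/4$, use Lemma 3 with $\theta=\min\{1/2,e^{-u}\}$.
- If $u\le1/4$, use Lemma 6 with $q=\max\{u,\frac1{4\Lambda}\}$, and put $\theta=1-q$.

In both cases $\theta^r\le\alpha/2$ and $\ln(1/\gamma)=O(\sqrt{\Lambda u}+u+\ln\Lambda)$.

Let $\zeta=\alpha/(8r)$ and $U_1=\mathcal G$. In round $j$, run Algorithm 1 for the region $U_j$. Multiply the resulting function $\phi(s,x)$ by $\mathbf 1_{U_j}(x)$, which again gives a sketch. Run Algorithm 2 on fresh users with $\tau=\gamma\zeta$, and call its output $f_j$. Set $U_{j+1}=U_j\cap\mathrm{Low}_\gamma(f_j)$.

Apply Lemmas 4 and 5 with failure probability $\beta/(2r)$, conditionally on the earlier rounds. With probability at least $1-\beta$, every round satisfies
$$\mathcal P_x(U_{j+1})\le\theta\,\mathcal P_x(U_j)+3\zeta,\qquad\Pr\big[x\in U_j\setminus U_{j+1},\ f_j(x)\ne y\big]\le\zeta .$$
Predict $f_j(x)$ on $U_j\setminus U_{j+1}$, and predict $1$ on $U_{r+1}$. The error is at most $\theta^r+3r\zeta+r\zeta\le\alpha$. Each user answers once, so the protocol is private. Summing the sample sizes over the rounds gives $N_r$. ∎

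## 7 Conclusion

Public unlabeled data makes halfspaces learnable in one locally private round from subexponentially many samples. No margin or distributional shape is needed, provided that the data or the target has bounded precision. The gain comes from using the public data to design the users' randomizers.

Three questions remain open. We do not know whether the exponent $\sqrt d$ can be reduced, or whether the running time can be made comparable to the sample size. Our argument also does not cover the case where both the data and the target have unbounded precision.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Since $\mathcal G$ is finite, a small shift of the threshold followed by rescaling shows that the polyhedron
$$\{v:f(x)\langle v,\tilde x\rangle\ge1\text{ for all }x\in\mathcal G\}$$
is nonempty. The vectors $\tilde x$ span $\mathbb R^{d+1}$, so it has a vertex $v_f$. This vertex solves a nonsingular integer system with entries bounded by $M$ and right-hand side all ones. By Cramer's rule, each coordinate of $v_f$ is at most $(d+1)!\,M^d$ in absolute value. Hence $|\langle v_f,\tilde x\rangle|\le(d+1)(d+1)!\,M^{d+1}\le W$. ∎

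### A.2 Proof of Lemma 2

Both $\phi$ and $\psi$ take values in $[-1,1]$. Write $G(s)=g(\langle v_f,s\rangle)$ and $c(s)=\min\{\pi(s),\pi(s+\tilde x)\}$. On the support of $\pi$ we have $\pi(s)\phi(s,x)=c(s-\tilde x)-c(s)$, and off the support both $c(s-\tilde x)$ and $c(s)$ vanish. Reindexing an absolutely convergent sum gives
$$T(f,x)=\sum_sG(s)\big(c(s-\tilde x)-c(s)\big)=\sum_sc(s)\big(G(s+\tilde x)-G(s)\big). \tag{5}$$
The function $g$ is nondecreasing. So every term on the right is zero or has the sign of $t$, which is $f(x)$. This proves that (2) is a sketch.

Now suppose that $|\langle v_f,s\rangle|\le(R-1)|t|$. The interval between $\langle v_f,s\rangle$ and $\langle v_f,s\rangle+t$ lies in $[-R|t|,R|t|]\subseteq[-RW,RW]$. On its interior,
$$g'(u)=\frac1{L(1+|u|)}\ge\frac1{L(1+R|t|)}.$$
Since $|t|\ge1$,
$$|G(s+\tilde x)-G(s)|\ge\frac{|t|}{L(1+R|t|)}\ge\frac1{(R+1)L}.$$
Keeping only these terms in (5) proves the bound. ∎

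### A.3 Proof of Lemma 3

With $k$ as in (3), set
$$D=d\ln(2kM+1),\qquad\gamma=\frac{(\theta/e)^k\,e^{-D/k}}{2(k+1)^2L}.$$
We have $k=O(\sqrt\Lambda)$, $D=O(\Lambda)$ and $L=O(\Lambda)$. Therefore
$$\ln(1/\gamma)=k\ln(e/\theta)+D/k+O(\ln\Lambda)=O\Big(\sqrt{\Lambda\ln(1/\theta)}+\ln(1/\theta)\Big).$$

Fix $f\in\mathcal H$ and a set $A\subseteq\mathcal G$ with $Q(A)\ge\theta$. We will find $x\in A$ with $|T(f,x)|\ge\gamma$. This shows that $\mathrm{Low}_\gamma(f)$ cannot have mass $\theta$ or more.

**Step 1: sort by distance from the hyperplane.** List the points of $A$ in nondecreasing order of $|\langle v_f,\tilde x\rangle|$. Place them along $[0,1]$ as consecutive intervals of lengths $Q(x\mid A)$. Let $Q_i$ be the law of the point hit by a uniform number in $(\frac{i-1}k,\frac ik)$. Then
$$Q\ \ge\ \frac\theta k\sum_{i=1}^kQ_i\quad\text{pointwise}, \tag{6}$$
and
$$|\langle v_f,\tilde x'\rangle|\le|\langle v_f,\tilde x\rangle|\quad\text{whenever }x'\in\mathrm{supp}\,Q_i,\ x\in\mathrm{supp}\,Q_j,\ i<j. \tag{7}$$
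Draw independent $X_i\sim Q_i$. Let $S_j=\tilde X_1+\dots+\tilde X_j$, with $S_0=0$, and let $p_j$ be the law of $S_j$.

**Step 2: $\pi$ dominates every $p_j$.** Take the $j$-fold convolution of (6). Keep the $j!$ terms in which each of $Q_1,\dots,Q_j$ occurs exactly once. Each of these terms equals $p_j$, so $Q^{*j}\ge j!\,(\theta/k)^jp_j$. For $j\le k$ we have $j!/k^j\ge k!/k^k\ge e^{-k}$. Hence
$$\pi\ \ge\ \frac{(\theta/e)^k}{k+1}\,p_j\qquad(0\le j\le k). \tag{8}$$

**Step 3: one summand adds little entropy.** The sum $S_k$ takes at most $(2kM+1)^d$ values, so $\mathrm{Ent}(S_k)\le D$. Since $\mathrm{Ent}(S_0)=0$, some $j\in\{1,\dots,k\}$ satisfies $\mathrm{Ent}(S_j)-\mathrm{Ent}(S_{j-1})\le D/k$. By independence,
$$\mathbb E_{x\sim Q_j}\mathrm{KL}\big(p_{j-1}(\cdot-\tilde x)\,\|\,p_j\big)=\mathbb E\ln\frac{p_{j-1}(S_{j-1})}{p_j(S_j)}=\mathrm{Ent}(S_j)-\mathrm{Ent}(S_{j-1}).$$
Choose $x\in\mathrm{supp}\,Q_j\subseteq A$ whose divergence is at most $D/k$. By (1),
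$$\sum_s\min\{p_{j-1}(s),\,p_j(s+\tilde x)\}\ \ge\ \tfrac12e^{-D/k}. \tag{9}$$

**Step 4: bound the score.** Every $s$ that contributes to (9) lies in the support of $p_{j-1}$. By (7), it satisfies $|\langle v_f,s\rangle|\le(k-1)|\langle v_f,\tilde x\rangle|$. It therefore appears in the sum of Lemma 2, where $R=k$. Combining that lemma with (8) and (9),
$$|T(f,x)|\ \ge\ \frac1{(k+1)L}\cdot\frac{(\theta/e)^k}{k+1}\cdot\frac12e^{-D/k}=\gamma .\qquad∎$$

### A.4 Proof of Lemma 4

Use batches of size $O(\zeta^{-2}\ln(J|\mathcal H|/\beta))$. Each batch is independent of the current $Q$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all the computed means are within $\zeta$ of their expectations. Assume this event. If the stopping test is passed, the claimed inequality follows at once.

It remains to show that the test is passed within $J$ iterations. Consider
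$$\Phi(Q)=\sum_{x\in U}\mathcal P_x(x)\ln\frac1{Q(x)}.$$
It is nonnegative and initially at most $\ln|\mathcal G|$. An update on a set $B$ occurs only if $\mathcal P_x(U\cap B)-\theta\,\mathcal P_x(U)\ge\zeta$. Since $Q(B)\le\theta$, Hoeffding's lemma gives $\ln\mathbb E_Qe^{\zeta\mathbf 1_B}\le\zeta\theta+\zeta^2/8$. The update therefore changes $\Phi$ by
$$\mathcal P_x(U)\ln\mathbb E_Qe^{\zeta\mathbf 1_B}-\zeta\,\mathcal P_x(U\cap B)\ \le\ -\tfrac78\zeta^2 .$$
After $J$ updates $\Phi$ would be negative, which is impossible. ∎

### A.5 Proof of Lemma 5

For every record and every state, each value of $z_i$ has probability between $\frac1{e^\epsilon+1}$ and $\frac{e^\epsilon}{e^\epsilon+1}$. This proves privacy.

We have $\mathbb E[\psi(s_i,f)z_i]=c_\epsilon\,\mathbb E[y\,T(f,x)]$. The sign condition gives $T(f,x)=f(x)|T(f,x)|$. Hence
$$\ell(f):=\mathbb E\,\hat\ell(f)=\mathbb E\big[|T(f,x)|-y\,T(f,x)\big]=2\,\mathbb E\big[|T(f,x)|\,\mathbf 1\{f(x)\ne y\}\big].$$
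In particular, $\ell(f^*)=0$.

The two averages in $\hat\ell$ have independent terms bounded by $1$ and by $1/c_\epsilon=O(1/\epsilon)$, respectively. For the stated $m$ and $n$, Hoeffding's inequality and a union bound give $|\hat\ell(f)-\ell(f)|\le\tau$ for all $f\in\mathcal C$, with probability at least $1-\beta$. On this event $\ell(\hat f)\le\ell(f^*)+2\tau=2\tau$. Finally,
$$\ell(\hat f)\ge2\gamma\Pr\big[\hat f(x)\ne y,\ x\notin\mathrm{Low}_\gamma(\hat f)\big].\qquad∎$$

### A.6 Proof of Lemma 6

We use the Metropolis sketch with a compound Poisson state. For $\lambda\in[0,\infty)^{\mathcal G}$, write $|\lambda|=\sum_x\lambda(x)$ and
$$S_\lambda=\sum_xN_x\tilde x,\qquad N_x\sim\mathrm{Poisson}(\lambda(x))\ \text{independent}.$$
Let $p_\lambda$ be its law and $h(\lambda)$ its entropy. Put
$$k=\sqrt{\Lambda/q},\qquad D=(d+1)\big(1+\ln(1+2kM)\big),\qquad a=2D/k,\qquad R=\lceil2k+4a+2\rceil .$$
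Since $k\le2\Lambda$, the quantities $D$, $R$ and $L$ are $O(\Lambda)$, and $a=O(\sqrt{q\Lambda})$. We prove the lemma with
$$\gamma=\frac{e^{-2kq-1-4a}}{4(R+1)L},$$
which has the required size.

We use three facts.

1. If $\lambda'\le\lambda$, then $S_\lambda$ is distributed as $S_{\lambda'}$ plus an independent copy of $S_{\lambda-\lambda'}$. Hence $h(\lambda')\le h(\lambda)$ and $p_\lambda\ge e^{-(|\lambda|-|\lambda'|)}p_{\lambda'}$.
2. If $|\lambda|\le k$, then $h(\lambda)\le D$. Indeed, each coordinate $Z$ of $S_\lambda$ has $\mathbb E|Z|\le kM$. Comparing its law with the law on $\mathbb Z$ proportional to $e^{-|z|/(kM)}$ gives $\mathrm{Ent}(Z)\le1+\ln(1+2kM)$.
3. The function $h$ is a sum of nonnegative continuous functions of $\lambda$, so it is lower semicontinuous. The maxima below are therefore attained.

**Step 1: choose $\pi$.** Let $\lambda$ maximize $a|\lambda|-h(\lambda)$ over $0\le\lambda\le kQ$, and set $\pi=p_\lambda$. Comparison with $kQ$ gives $a|\lambda|\ge2D-D$, so $|\lambda|\ge k/2$. Maximality also gives
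$$h(\lambda)-h(\lambda')\le a(|\lambda|-|\lambda'|)\qquad\text{for all }0\le\lambda'\le\lambda. \tag{10}$$

Fix $f\in\mathcal H$ and a set $A$ with $Q(A)>1-q$. As before, it suffices to find $x\in A$ with $|T(f,x)|\ge\gamma$.

**Step 2: pass to a part of $A$.** Let $\lambda_A=\lambda\mathbf 1_A$, so that $|\lambda|-|\lambda_A|<kq$. Let $\lambda'$ maximize $2a|\lambda'|-h(\lambda')$ over $0\le\lambda'\le\lambda_A$. By this maximality, Fact 1 and (10),
$$2a(|\lambda_A|-|\lambda'|)\le h(\lambda_A)-h(\lambda')\le a(|\lambda|-|\lambda'|).$$
Rearranging gives $|\lambda|-|\lambda'|\le2(|\lambda|-|\lambda_A|)<2kq\le k/2$. In particular, $\lambda'\ne0$. Choose $x\in\mathrm{supp}\,\lambda'\subseteq A$ with the largest value of $|\langle v_f,\tilde x\rangle|$.

**Step 3: bound the overlap.** Let $\eta=\min\{\lambda'(x),1/2\}$ and $\lambda''=\lambda'-\eta\mathbf 1_{\{x\}}$. We may write $S_{\lambda'}=S_{\lambda''}+N\tilde x$, where $N\sim\mathrm{Poisson}(\eta)$ is independent of $S_{\lambda''}$. The mutual information between $N$ and $S_{\lambda'}$ is
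$$h(\lambda')-h(\lambda'')=\sum_{i\ge0}\Pr[N=i]\ \mathrm{KL}\big(p_{\lambda''}(\cdot-i\tilde x)\,\|\,p_{\lambda'}\big).$$
By the maximality of $\lambda'$, the left side is at most $2a\eta$. The term $i=1$ has weight $\eta e^{-\eta}$, so its divergence is at most $2ae^\eta\le4a$. By (1),
$$\sum_s\min\{p_{\lambda''}(s),\,p_{\lambda'}(s+\tilde x)\}\ge\tfrac12e^{-4a}. \tag{11}$$

**Step 4: bound the score.** The number of summands in $S_{\lambda''}$ is Poisson with mean at most $k$. It is at least $R$ with probability at most $e^{(e-1)k-R}\le\frac14e^{-4a}$. When it is smaller, the choice of $x$ gives
$$|\langle v_f,S_{\lambda''}\rangle|\le(R-1)|\langle v_f,\tilde x\rangle| .$$
So the states that appear in Lemma 2 contribute at least $\frac14e^{-4a}$ to (11). By Fact 1, $\pi$ dominates both $e^{-2kq-1}p_{\lambda''}$ and $e^{-2kq-1}p_{\lambda'}$. Lemma 2 now gives $|T(f,x)|\ge\gamma$. ∎
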